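\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Stability of Low-Rank Matrix Completion by One Extra Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whether a pattern of observed entries determines a generic matrix of rank $d$, at least locally, can be read off from the rank of its completion matrix at a random point. Whether it does so stably depends on the smallest non-zero singular value of that matrix. We ask how small this singular value can be for a worst-case pattern and a random matrix of size $n$. For every fixed $d\geq 2$ it can be exponentially small in $n$, even when the completion is unique. We show, however, that if the pattern is locally completable in rank $d+1$, then the singular value in rank $d$ is at least $\exp(-O(\log^2 n))$ with high probability. No expansion, density or randomness is required of the pattern. This quasi-polynomial bound is best possible for every $d\geq 4$. Thus one extra rank reduces the worst-case number of digits lost in completion from $\Theta(n)$ to $\Theta(\log^2 n)$. The results hold for Gram matrices and for rectangular matrices, and the stability bound carries over to bar and joint frameworks.
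\end{abstract}

\section{Introduction}

How many digits are lost when the missing entries of a low-rank matrix are inferred from the observed ones? Observations are never exact, and a completion that is unique but amplifies errors enormously is of little use. Recovery guarantees are available when the entries are sampled at random \cite{CR,CP}, when the pattern has a large spectral gap \cite{BJ}, and for suitable dense patterns \cite{Chatterjee}. For a given pattern and a given matrix, Breiding and Vannieuwenhoven \cite{BV} showed how to compute the condition number. Cosse and Demanet \cite{CD} studied the instability of propagating entries in rank one. In rigidity theory, the related spectral gap of the stiffness matrix has been bounded for structured graphs at specially chosen realizations \cite{JT,LNPR,KLM}.

None of these works bounds the condition number for an arbitrary sparse pattern that determines the matrix. Such patterns are the subject of Singer and Cucuringu \cite{SC}, who introduced the completion matrix and tested local completion by computing its rank at a random realization. We start from two remarks in their paper. The first is that their floating point test can be defeated by small non-zero singular values, which they found to be rare in experiments. The second is that their thresholds for global completion in rank $d$ matched those for local completion in rank $d+1$. They suggested that the latter property implies the former, and this now follows from \cite{JJT16,GJJV}. We ask whether the two remarks are connected: does local completion in rank $d+1$ rule out small singular values in rank $d$?

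It does, and the correct bound is quasi-polynomial. Fix $d$, let the factors of a rank-$d$ matrix be standard Gaussian, and let $\kappa$ be the condition number of completing it from a pattern with $n$ vertices. We determine the largest expected number of lost digits.
\begin{center}
\begin{tabular}{|l|l|}
\hline
Patterns & Largest value of $\E\log(1+\kappa)$\\
\hline\hline
locally completable in rank $d$ & $\Theta(n)$ for $d\geq 2$\\
locally completable in rank $d+1$ & $O(\log^2 n)$ for all $d$, and $\Theta(\log^2 n)$ for $d\geq 4$\\
\hline
\end{tabular}
\end{center}
The main result is the upper bound in the second row. It holds with high probability, and for any independent vectors with polynomially bounded norms and densities. In particular, it covers small random perturbations of arbitrary bounded factors. Its only hypothesis on the pattern is algebraic and can be checked in randomized polynomial time. The matching lower bound persists for patterns that are completable in rank $(1.618\ldots-o(1))d$, as $d$ grows.

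The proof repeatedly eliminates a constant fraction of the vertices, at a polynomial cost each time, and it borrows several ideas. The passage from rank $d+1$ to rank $d$ extends coning \cite{Whiteley,JJT16} to many coincident apices, and it uses realizations with few distinct locations, as studied in \cite{AN}. The use of an integer determinant to limit the number of bad directions goes back to L\"uck \cite{Luck}. Our elimination step is a quantitative form of the vertex removal arguments of Tanigawa \cite{Tanigawa} and of Garamv\"olgyi, Jackson, Jord\'an, and Vill\'anyi \cite[Lemma 3.4]{GJJV}.

Section \ref{sec:basic} collects definitions and elementary facts. Section \ref{sec:gram} proves the upper bound for Gram matrices and derives its analogue for frameworks, and Section \ref{sec:rect} treats rectangular matrices. Section \ref{sec:comb} constructs the ill-conditioned patterns. Section \ref{sec:numerical} draws the consequences for numerical testing, and Section \ref{sec:summary} lists what remains open.

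\section{Local completion: basic definitions and results}
\label{sec:basic}

Throughout, $C$ and $c$ denote positive constants that depend only on $d$ and may change from line to line. Constants with subscripts stay fixed.

A {\em pattern} is a graph $G=(V,E)$ with $n$ vertices, in which loops are allowed. A loop counts once toward the degree, and $N(v)$ is the set of neighbors of $v$ other than $v$ itself. A {\em realization} $p$ and a {\em motion} $q$ each assign a vector of $\R^d$ to every vertex. The {\em strain} of a pair $ij$ is the rate at which $q$ changes the inner product $p_i\cdot p_j$:
\begin{equation}
s_{ij}(q)=p_i\cdot q_j+p_j\cdot q_i .
\end{equation}
The {\em completion matrix} $C_G(p)$ maps $q$ to $(s_e(q))_{e\in E}$, and a {\em flex} is a vector in its null space. We write $C_G$ when $p$ is understood.

There are two models. In the {\em Gram model} every pair $ij$, including $i=j$, is an {\em entry}. The {\em trivial} motions are $q_i=Sp_i$ with $S$ skew-symmetric. In the {\em rectangular model} $V$ is divided into rows and columns, the entries are the row--column pairs, and all edges are entries. The trivial motions are $q_i=Sp_i$ on rows and $q_j=-S^Tp_j$ on columns, with $S$ arbitrary. In both models, trivial motions have zero strain on every entry.

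We say that $p$ {\em spans} if its vectors span $\R^d$. In the rectangular model we require this of the rows and of the columns separately. The trivial motions then have dimension $\tau_d=d(d-1)/2$ in the Gram model and $\tau_d=d^2$ in the rectangular model. The pattern is locally completable in rank $d$, or {\em $d$-completable}, if every flex is trivial for some spanning $p$. Then some minor of $C_G$ of order $dn-\tau_d$ is a non-zero polynomial in $p$, so the same holds for every generic $p$. We call such a minor {\em basic}. It has integer coefficients and degree at most $dn$. Keeping only its rows leaves a $d$-completable pattern with at most $dn$ edges.

The next two theorems relate this notion to uniqueness and to rigidity. Neither is needed for our main bounds.

\begin{theorem}[{\cite[Theorem 31]{JJT16}, \cite[Lemma 1.5]{GJJV}}]\label{th:global}
Let $d\geq2$. In either model, if $G-v$ is $d$-completable for every vertex $v$, then a generic matrix of rank $d$ is uniquely determined by its entries in $G$.
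\end{theorem}

\begin{theorem}[{Jackson, Jord\'an, and Tanigawa \cite[Corollary 2.6]{JJT14}}]\label{th:loops}
A simple graph with at least $r+1$ vertices is generically rigid in $\R^r$ if and only if adding a loop at every vertex makes it $(r+1)$-completable in the Gram model.
\end{theorem}

We now define the quantities to be estimated. For an entry $e$ and a realization $p$, let
\[
\|s_e\|_G=\inf\{t\geq0:\ |s_e(q)|\leq t\,\|C_G(p)q\|\ \mbox{ for all }q\},\qquad \kappa_G(p)=\max_e\|s_e\|_G .
\]
Thus $\kappa_G(p)$ is the largest factor by which a first-order error in the observations is amplified in a single entry. It depends on the matrix and not on its factorization. For exact data it agrees with the condition number of \cite{BV} up to a factor of $n$. We also let $\sigma_G(p)$ be the $(dn-\tau_d)$-th largest singular value of $C_G(p)$, taken to be zero if there are too few rows. When $p$ spans, it is the minimum of $\|C_Gq\|$ over unit motions orthogonal to the trivial ones.

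Suppose that $p$ spans and that a basic minor $f$ does not vanish at $p$. Then every $s_e$ is a combination of the rows of $C_G$ used by $f$, and Cramer's rule gives
\begin{equation}\label{eq:cramer}
\kappa_G(p)\leq \sqrt{dn}\,\max |f'(p)|\,/\,|f(p)|,
\end{equation}
where $f'$ ranges over the determinants obtained from $f$ by replacing one row with the row of an entry.

\begin{lemma}\label{lem:biclique}
Let $A,B\subseteq V$, not necessarily disjoint, each contain $d$ vertices whose vectors form a basis of $\R^d$. If $s_{ab}(q)=0$ for all $a\in A$ and $b\in B$, then there is a matrix $S$, skew-symmetric if $A=B$, such that
\[
q_a=Sp_a\quad(a\in A),\qquad q_b=-S^Tp_b\quad (b\in B).
\]
Suppose instead that these strains are at most $\eta$ in absolute value. If $M\geq2$, all $\|p_i\|\leq M$, and both bases have determinants at least $1/M$ in absolute value, then the conclusion holds up to errors of $M^C\eta$.
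\end{lemma}

\begin{proof}
Define $S$ by $q_b=-S^Tp_b$ on the basis in $B$. We have
\[
s_{ab}(q)=p_b\cdot(q_a-Sp_a)+p_a\cdot(q_b+S^Tp_b).
\]
Letting $b$ run over the basis in $B$ gives the first identity. Letting $a$ run over the basis in $A$ then gives the second. If $A=B$, comparing the two on a basis gives $S+S^T=0$. In the approximate version, each step uses the inverse of a basis matrix, which has norm at most $M^C$. If $A=B$, we finish by replacing $S$ with its skew-symmetric part.
\end{proof}

In particular, when $p$ spans, a motion with zero strain on every entry is trivial. The approximate version shows that $\kappa_G$ and $1/\sigma_G$ are equivalent for our purposes:
\begin{equation}\label{eq:equiv}
\kappa_G(p)/(2M)\ \leq\ 1/\sigma_G(p)\ \leq\ M^C\kappa_G(p).
\end{equation}
The left inequality needs only that $p$ spans and that all $\|p_i\|\leq M$. The right one also needs $n\leq M$ and a basis of determinant at least $1/M$ in absolute value, on each side in the rectangular model.

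\begin{lemma}\label{lem:degree}
Every vertex of a $d$-completable pattern has degree at least $d$. Adding a new vertex with $d$ neighbors preserves $d$-completability.
\end{lemma}

\begin{proof}
Take $p$ generic. A vertex of degree less than $d$ supports a non-zero flex, and this flex strains some entry because $p$ spans. If a new vertex $v$ has $d$ neighbors, its equations determine $q_v$, so the dimension of the space of flexes is unchanged.
\end{proof}

Finally, we record two standard estimates for small values of polynomials.

\begin{lemma}\label{lem:small}
Let $0<\rho,\theta\leq1$.
\begin{enumerate}
\item[(a)] Let $x$ have independent coordinates with densities at most $1/\rho$, and let $f$ be a non-zero polynomial of degree at most $k$ with integer coefficients. Then $\Pr\{|f(x)|<(\theta\rho)^k\}\leq 2k\theta$.
\item[(b)] Let $x$ be uniform in a cube of side $\rho$ in $\R^d$, and let $F$ be a real homogeneous form of degree $1$ or $2$. Write $\|F\|$ for the maximum of $|F|$ on the unit sphere. Then $\Pr\{|F(x)|<(\theta\rho)^2\|F\|\}\leq C\theta$.
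\end{enumerate}
\end{lemma}

\begin{proof}
A univariate polynomial of degree $j$ with leading coefficient $a$ has absolute value at least $|a|(\theta\rho)^j$, except within distance $\theta\rho$ of a complex root. The real exceptional set has length at most $2j\theta\rho$. For (a), apply this to the first variable and use induction on the leading coefficient, which has degree at most $k-j$. For (b), apply it on the lines parallel to a unit vector that maximizes $|F|$. The cube projects along this vector onto a set of volume at most $C\rho^{d-1}$.
\end{proof}

\section{Gram matrices}
\label{sec:gram}

In this section we work in the Gram model and write $D=d+1$.

\begin{theorem}\label{th:main}
Let $G$ be a $(d+1)$-completable pattern with $n$ vertices, and let $M\geq n$. Let $p_1,\ldots,p_n\in\R^d$ be independent random vectors, each with norm at most $M$ and density at most $M$. Then, with probability at least $1-1/M$,
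\[
\kappa_G(p)\leq M^{C\log n}\qquad\mbox{and}\qquad \sigma_G(p)\geq M^{-C\log n}.
\]
\end{theorem}

For standard Gaussian vectors, we condition on the event that all norms are at most $M$. The same bounds then hold with probability at least $1-2/M$, for every $M\geq\max(n,C)$. Integrating this tail gives $\E\log(1+\kappa_G(p))\leq C\log^2n$.

The plan is to replace $G$ with smaller and smaller $D$-completable patterns, each of whose strains are controlled by those of its predecessor. A set $W$ of $D$ vertices, the {\em anchors}, is kept throughout.

\subsection{Deleting many vertices at once}

The extra rank provides a strong form of redundancy. If many vertices receive the same vector in $\R^D$, then projecting along that vector deletes all of them together.

\begin{proposition}\label{prop:classes}
Let $H$ be $D$-completable with anchors $W$, and let $\Delta\geq 1$ be an integer. The vertices outside $W$ of degree at most $\Delta$ can be partitioned into at most $(\Delta+1)^{D+1}$ classes $T$, such that no edge joins two distinct vertices of $T$ and $H-T$ is $d$-completable.
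\end{proposition}

\begin{proof}
For a realization $P$ in $\R^D$, let $f(P)$ be the product of a basic minor of $C_H(P)$ and the determinant of the anchor vectors. The vector $P_v$ occurs only in the rows of the edges at $v$, and it occurs linearly. So if $v$ is one of the vertices to be partitioned, $f$ has degree at most $\Delta$ in each coordinate of $P_v$. Substituting one coordinate at a time, we find $P$ with $f(P)\neq0$ and with $P_v\in\{1,\ldots,\Delta+1\}^D$ for all these vertices. This realization spans, and all its flexes are trivial.

Partition the vertices according to $P_v$ and to a proper coloring with $\Delta+1$ colors, ignoring loops. Let $T$ be a class and $\xi\neq0$ its common vector. For $i\notin T$, let $p_i$ be the orthogonal projection of $P_i$ onto $\xi^\perp\cong\R^d$. The projected anchors span $\xi^\perp$.

Let $q$ be a flex of $H-T$ at $p$, with values in $\xi^\perp$, and extend it by zero on $T$. A pair outside $T$ has the same strain at $P$ as at $p$. An edge $vw$ with $v\in T$ has strain $\xi\cdot q_w=0$ at $P$. Hence $q$ is a flex of $H$ at $P$, so it has zero strain on every entry. By Lemma \ref{lem:biclique}, $q$ is trivial at $p$.
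\end{proof}

The last paragraph also applies with $T=\emptyset$, and it shows that $H$ itself is $d$-completable. With $T=\{v\}$ and $P$ generic it is the usual coning argument. Theorem \ref{th:global} then shows that, for $d\geq2$, the completion in Theorem \ref{th:main} is almost surely unique.

\subsection{Dispensable vertices}
\label{sec:dispensable}

In this subsection and the next, $H$ is a $D$-completable pattern with anchors $W$, with $N\leq M$ vertices, and with at most $DN$ edges. The vectors $p_v\in\R^d$ are independent. Each is uniform in an axis-parallel cube of side $1/M$ that lies in the ball of radius $M$. Put
\[
\varepsilon=\frac{1}{4(d+2)},\qquad \Delta=\frac{6D}{\varepsilon},\qquad K=(\Delta+1)^{D+1}.
\]
A vertex is {\em light} if it is not an anchor and has degree at most $\Delta$. At most $\varepsilon N/3$ vertices have degree greater than $\Delta$.

A vertex $v$ is {\em $\lambda$-dispensable} at $p$ if every motion $q$ of $H-v$ can be extended to $v$ so that
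\[
\|C_Hq\|\leq\lambda\,\|C_{H-v}q\| .
\]

\begin{lemma}\label{lem:dispensable}
With probability at least $0.9$, all but at most $\varepsilon N/3$ of the light vertices are $M^C$-dispensable.
\end{lemma}

\begin{proof}
Let $T=\{v_1,\ldots,v_t\}$ be a class from Proposition \ref{prop:classes}. Fix a basic minor $f$ of $C_{H-T}$ in rank $d$. By Lemma \ref{lem:small}(a) with $\theta=1/(20KdN)$, we have $|f(p)|\geq M^{-CN}$ except with probability $1/(10K)$. Assume this for every class, and assume that the anchors span, as they do almost surely. The motions supported on the columns of $f$ then form a complement $Z$ to the trivial motions of $H-T$.

On the motions of $H-T$ define the positive semidefinite quadratic forms
\[
\Phi_j(q)=\min_{q_{v_j}}\sum_{e\ni v_j}s_e(q)^2,\qquad Q_j(q)=\|C_{H-T}q\|^2+\Phi_1(q)+\cdots+\Phi_j(q),
\]
where $e$ runs over the edges of $H$ at $v_j$. They are well defined because $N(v_j)$ avoids $T$, and they vanish on trivial motions. Restrict them to $Z$. The Cauchy--Binet formula gives $\det Q_0\geq f(p)^2\geq M^{-CN}$. Taking $q_{v_j}=0$ in the minima shows that $Q_t$ has norm at most $M^C$, so $\det Q_t\leq M^{CN}$.

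The ratios $\det Q_j/\det Q_{j-1}$ are all at least $1$, and their product is at most $M^{CN}$. Hence, for a suitable $\lambda=M^C$, at most $\varepsilon N/(3K)$ of them exceed $\lambda^2$.

Consider a ratio that does not exceed $\lambda^2$. The eigenvalues of $Q_{j-1}^{-1}Q_j$ are at least $1$, so each is at most $\lambda^2$. Thus $\Phi_j\leq(\lambda^2-1)Q_{j-1}$ on $Z$, and therefore on all motions of $H-T$. For a motion $q$ of $H-v_j$ we have $Q_{j-1}(q)\leq\|C_{H-v_j}q\|^2$, and so
\[
\min_{q_{v_j}}\|C_Hq\|^2=\|C_{H-v_j}q\|^2+\Phi_j(q)\leq\lambda^2\|C_{H-v_j}q\|^2 .
\]
Summing the numbers of exceptions over the classes completes the proof.
\end{proof}

The pattern $H-v$ carries no information about $p_v$. For a dispensable vertex, this allows us to cancel $p_v$ from an approximate identity.

\begin{lemma}\label{lem:cancel}
Fix a vertex $v$ and $0<\theta\leq1$. Let $q\mapsto F_q$ be a linear map from the motions of $H-v$ to the homogeneous forms on $\R^d$ of a given degree, $1$ or $2$. The map may depend measurably on $(p_w)_{w\neq v}$, but not on $p_v$. With probability at least $1-C\theta$ the following holds for all $\lambda$ and $t$. If $v$ is $\lambda$-dispensable and $|F_q(p_v)|\leq t\|C_Hq\|$ for all motions $q$ of $H$, then
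\[
\|F_q\|\leq\lambda t\,(M/\theta)^2\,\|C_Hq\|\qquad\mbox{for all }q.
\]
\end{lemma}

\begin{proof}
Condition on $(p_w)_{w\neq v}$. This fixes both $C_{H-v}$ and the map, which we may assume to be non-zero. Choose $q^*$ to maximize $\|F_q\|/\|C_{H-v}q\|$ among the motions with $F_q\neq0$, allowing the value $\infty$. By Lemma \ref{lem:small}(b), with probability at least $1-C\theta$ we have $|F_{q^*}(p_v)|\geq(\theta/M)^2\|F_{q^*}\|$. Extending $q^*$ to $v$ by dispensability gives
\[
(\theta/M)^2\|F_{q^*}\|\leq t\|C_Hq^*\|\leq\lambda t\|C_{H-v}q^*\|.
\]
By maximality, the inequality between the outer terms holds for every $q$. Finally, $\|C_{H-v}q\|\leq\|C_Hq\|$.
\end{proof}

\subsection{Coarsening a pattern}

We can now remove a constant fraction of the vertices while keeping the extra rank.

\begin{proposition}\label{prop:coarsen}
There are constants $N_0$, $C_0$ and $c>0$ such that, in the setting of Section \ref{sec:dispensable}, the following holds with probability at least $0.7$.
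\begin{enumerate}
\item[(a)] If $N<N_0$, then $\kappa_H(p)\leq M^{C_0}$.
\item[(b)] If $N\geq N_0$, there is a $D$-completable pattern $H'$ with $W\subseteq V(H')\subseteq V(H)$ and $|V(H')|\leq(1-c)N$, such that $\|s_e\|_H\leq M^{C_0}$ for every edge $e$ of $H'$.
\end{enumerate}
The assumption that $H$ has at most $DN$ edges can be dropped.
\end{proposition}

\begin{proof}
The last assertion follows by passing to a $D$-completable spanning subgraph with at most $DN$ edges, which can only increase $\|s_e\|_H$. Put $N_0=3|W|/\varepsilon$. Part (a) follows from (\ref{eq:cramer}) and Lemma \ref{lem:small}(a). We prove (b) in four steps.

\smallskip\noindent{\em Step 1: the favorable event.}
For a set $B$ of $d$ vertices, let $S_B=S_B(q)$ be the matrix with $S_Bp_b=q_b$ for all $b\in B$. Consider the following forms in $x\in\R^d$, where $u$ and $v$ are light and $|A|=|B|=d$:
\begin{enumerate}
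\item[(i)] at $v$, the form $x\cdot(q_w-S_Bp_w)$, for $w\in N(v)$ and $B\subseteq N(v)$;
\item[(ii)] at $v$, the form $x^TS_Bx$, for $B\subseteq N(v)$;
\item[(iii)] at $u$, the coordinates of $(S_B+S_A^T)x$, for $v\in N(u)$, $A\subseteq N(u)$ and $B\subseteq N(v)-u$.
\end{enumerate}
There are at most $CN$ of them, and none involves the vector or the velocity of the vertex at which it is taken. So, with $\theta=1/(CN)$, the conclusion of Lemma \ref{lem:cancel} holds for all of them with probability at least $0.9$. By Lemma \ref{lem:small}(a), with probability at least $0.9$ every $d$ of the vectors have determinant at least $M^{-C}$ in absolute value. Assume these two events and that of Lemma \ref{lem:dispensable}. Call a vertex {\em good} if it is light and dispensable with the constant of that lemma.

\smallskip\noindent{\em Step 2: new edges.}
For linear functions $X$ and $Y$ of $q$, write $X\approx Y$ if $\|X(q)-Y(q)\|\leq M^C\|C_Hq\|$ for all $q$. Let $v$ be good and let $B\subseteq N(v)$ have $d$ elements. For $b\in B$ we have $s_{vb}=p_b\cdot(q_v+S_B^Tp_v)$, and therefore
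\begin{equation}\label{eq:center}
q_v\approx-S_B^Tp_v .
\end{equation}
For $w\in N(v)$ it follows that $0\approx s_{vw}\approx p_v\cdot(q_w-S_Bp_w)$. Cancelling $p_v$ by means of (i) gives
\begin{equation}\label{eq:linear}
q_w\approx S_Bp_w\qquad\mbox{for all }w\in N(v).
\end{equation}

If $v$ has a loop, then (\ref{eq:center}) gives $p_v^TS_Bp_v\approx0$, and (ii) gives $S_B+S_B^T\approx0$. By (\ref{eq:linear}),
\begin{equation}\label{eq:clique}
s_{ab}\approx p_a^T(S_B+S_B^T)p_b\approx0\qquad\mbox{for all }a,b\in N(v).
\end{equation}

Next, let $u$ and $v$ be adjacent good vertices without loops, both of degree greater than $D$. Choose $d$-element sets $A\subseteq N(u)$ and $B\subseteq N(v)-u$. Then $q_u\approx-S_A^Tp_u$ by (\ref{eq:center}), and $q_u\approx S_Bp_u$ by (\ref{eq:linear}). Hence $(S_B+S_A^T)p_u\approx0$, and (iii) gives $S_B+S_A^T\approx0$. Applying (\ref{eq:linear}) at both vertices, we obtain
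\begin{equation}\label{eq:biclique}
s_{ab}\approx p_a^T(S_B+S_A^T)p_b\approx0\qquad\mbox{for all }a\in N(u),\ b\in N(v).
\end{equation}

\smallskip\noindent{\em Step 3: elimination.}
A {\em piece} is one of the following, and each comes with a set of new edges.
\begin{enumerate}
\item A good vertex of degree $D$, with no new edges.
\item A good vertex $v$ with a loop and degree greater than $D$. The new edges are all pairs in $N(v)$, including loops.
\item Two adjacent good vertices $u,v$ without loops, both of degree greater than $D$. The new edges are all $ab$ with $a\in N(u)-v$ and $b\in N(v)-u$, including $a=b$.
\end{enumerate}
Take disjoint pieces with no edge of $H$ between different pieces. Form $H'$ by deleting their vertices and adding their new edges. By (\ref{eq:clique}) and (\ref{eq:biclique}), every edge $e$ of $H'$ satisfies $\|s_e\|_H\leq M^C$.

To see that $H'$ is $D$-completable, let $P$ be generic in $\R^D$. It suffices to extend any flex $q$ of $H'$ at $P$ to a flex of $H$, and this can be done one piece at a time. For the first type we solve $D$ independent equations for $q_v$. For the second type $|N(v)|\geq D$, so Lemma \ref{lem:biclique} gives $q_a=SP_a$ on $N(v)$ with $S$ skew-symmetric, and we put $q_v=SP_v$. For the third type, both $N(u)-v$ and $N(v)-u$ have at least $D$ elements. The same lemma gives $q_a=SP_a$ on the first set and $q_b=-S^TP_b$ on the second. We put $q_v=SP_v$ and $q_u=-S^TP_u$.

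\smallskip\noindent{\em Step 4: counting the pieces.}
At most $2\varepsilon N/3+|W|\leq\varepsilon N$ vertices are not good. If there are at least $\varepsilon N$ pieces of the first two types, then at least $\varepsilon N/(\Delta+1)$ of them are pairwise non-adjacent.

Otherwise, the set $Y$ of the remaining good vertices has at least $(1-2\varepsilon)N$ elements. They have no loops, and by Lemma \ref{lem:degree} their degrees are at least $d+2$. The number of edges inside $Y$ is therefore at least
\[
\sum_{v\in Y}\deg v-|E(H)|\geq(d+2)(1-2\varepsilon)N-(d+1)N=N/2 .
\]
Each such edge is a piece of the third type, and choosing one rules out at most $2\Delta^2$ of them. So we can choose at least $N/(4\Delta^2)$ compatible pieces.
\end{proof}

\subsection{Iterating the coarsening}

Proposition \ref{prop:coarsen} cannot simply be applied again to $H'$, because $H'$ depends on $p$. To get around this, we measure all new edges against the original pattern $G$. The information needed at every level is then contained in the signs of one fixed list of polynomials. These signs rarely change within a small cube, and the cube supplies the randomness for all levels.

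\begin{proof}[Proof of Theorem \ref{th:main}]
Let $J$ be the set of columns of a basic minor of $C_G$ in rank $d$. Let $L(p)$ be the Gram matrix of these columns of $C_G(p)$, and let $r_e(p)$ be the vector of coefficients of $s_e$ in the positions $J$. Call $p$ {\em regular} if it spans and $\det L(p)\neq0$. Almost every $p$ is regular. At a regular point, the motions supported on $J$ complement the trivial motions, and hence $\|s_e\|_G^2=r_e^TL^{-1}r_e$.

Let $\Lambda\geq1$ be a parameter. The {\em profile} of $p$ is the list of signs of the polynomials
\[
\Lambda^{2\ell}\det L-r_e^T\operatorname{adj}(L)\,r_e,\qquad e\mbox{ an entry},\quad 0\leq\ell\leq n .
\]
At regular points, the profile records which of the inequalities $\|s_e\|_G\leq\Lambda^\ell$ hold. There are at most $n^2(n+1)$ polynomials, each of degree at most $2dn$.

Let $z$ be uniform in $[0,1]^{dn}$ and independent of $p$. We claim that
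\begin{equation}\label{eq:profile}
\Pr\{p\mbox{ and }p+\rho z\mbox{ have different profiles}\}\leq M^{C_1}\rho,
\end{equation}
where $C_1$ does not depend on $\Lambda$. Move the $n$ vectors one at a time, and consider the move of $p_i$, with $z$ and the other vectors fixed. On a line parallel to $z_i$, a given polynomial vanishes identically or has at most $2dn$ zeros. The positions of $p_i$ on this line for which the move changes its sign thus have length at most $2dn\rho\sqrt d$. The probability of a change is at most this length times $M(2M)^{d-1}$. Summing over $i$ and over the polynomials proves (\ref{eq:profile}).

We may assume $C_1\geq d$. Now put
\[
M'=M^{C_1+3},\qquad\rho=1/M',\qquad\Lambda=n(M')^{C_0}.
\]
By Markov's inequality, with probability at least $1-2M^{-3}\geq1-1/(2M)$, the point $p$ is regular and at least half of the cube $U=p+[0,\rho]^{dn}$ shares its profile. Fix such a $p$. The uniform distribution on $U$ satisfies the assumptions of Section \ref{sec:dispensable} with $M'$ in place of $M$.

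Fix an entry $ab$, and choose anchors $W$ that include $a$ and $b$. We construct $D$-completable patterns $G_0=G,G_1,\ldots$, all containing $W$, such that
\begin{equation}\label{eq:invariant}
\|s_e\|_G\leq\Lambda^\ell\quad\mbox{at }p,\qquad\mbox{for every edge }e\mbox{ of }G_\ell .
\end{equation}
This is clear for $\ell=0$. Given $G_\ell$, the conclusion of Proposition \ref{prop:coarsen} for $H=G_\ell$ holds on a fraction at least $0.7$ of $U$. So it holds at some regular $p'\in U$ with the same profile as $p$. Then (\ref{eq:invariant}) also holds at $p'$, and consequently
\[
\|C_{G_\ell}(p')q\|\leq n\Lambda^\ell\,\|C_G(p')q\|\qquad\mbox{for all }q.
\]
Any entry with $\|s_e\|_{G_\ell}\leq(M')^{C_0}$ at $p'$ therefore has $\|s_e\|_G\leq\Lambda^{\ell+1}$ at $p'$. Since the profiles agree, it satisfies the same bound at $p$.

If $G_\ell$ has at least $N_0$ vertices, we take $G_{\ell+1}=H'$, and (\ref{eq:invariant}) is maintained. Otherwise part (a) gives $\|s_{ab}\|_G\leq\Lambda^{\ell+1}$ at $p$, and we stop. Each step removes a fixed fraction of the vertices, and at least one, so $\ell+1\leq\min(n,C\log n)$ throughout. Since $ab$ was arbitrary, $\kappa_G(p)\leq M^{C\log n}$.

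It remains to bound $\sigma_G$. A vector $p_i$ lies within distance $\eta$ of a given hyperplane with probability at most $2\eta M(2M)^{d-1}$. Exposing the vectors in turn, we get $|\det(p_1,\ldots,p_d)|\geq M^{-C}$ except with probability $1/(4M)$. Now apply (\ref{eq:equiv}) with a power of $M$ in place of $M$.
\end{proof}

Patterns with a loop at every vertex encode bar and joint frameworks. So the theorem also applies to the rigidity matrix $R_G(x)$, which maps $\dot x$ to the numbers $(x_i-x_j)\cdot(\dot x_i-\dot x_j)$ for $ij\in E$.

\begin{corollary}
Let $G$ be a simple graph with $n\geq d+2$ vertices that is generically rigid in $\R^{d+1}$, and let $x_1,\ldots,x_n$ be independent standard Gaussian points in $\R^d$. With probability at least $1-C/n$, all velocities $\dot x$ satisfy
\[
\max_{i,j}|(x_i-x_j)\cdot(\dot x_i-\dot x_j)|\leq\exp(C\log^2n)\,\|R_G(x)\dot x\| .
\]
\end{corollary}

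\begin{proof}
By Theorem \ref{th:loops}, adding all loops makes $G$ $(d+2)$-completable. Take independent $t_i$ uniform in $[1,2]$, and put $p_i=t_i(1,x_i)$ and $q_i=t_i(-x_i\cdot\dot x_i,\dot x_i)$. The $p_i$ have bounded densities in $\R^{d+1}$, and
\[
s_{ij}(q)=-t_it_j\,(x_i-x_j)\cdot(\dot x_i-\dot x_j),
\]
which vanishes on loops. Truncate the Gaussians as before and apply Theorem \ref{th:main} in rank $d+1$.
\end{proof}

\section{Rectangular matrices}
\label{sec:rect}

An $r$-completable rectangular pattern becomes an $r$-completable Gram pattern when all pairs among $r$ of its rows are added, including loops. Indeed, the new edges force the matrix $S$ of a trivial rectangular motion to be skew-symmetric; compare \cite{JJT16}. This reduction does not transfer Theorem \ref{th:main}, because the edges added for rank $d+1$ stiffen the problem in rank $d$. The proof itself does transfer.

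\begin{theorem}\label{th:rect}
Theorem \ref{th:main} holds in the rectangular model, with $n$ the total number of rows and columns.
\end{theorem}

\begin{proof}
Section \ref{sec:basic} covers both models, so we only need to go through Section \ref{sec:gram}. Let the anchors consist of $D$ rows and $D$ columns. In Proposition \ref{prop:classes}, include in $f$ the determinants of both sets of anchors, so that $P$ and its projection span on both sides.

Lemma \ref{lem:dispensable} uses only that the trivial motions have dimension $\tau_d$ and extend without strain to further vertices. Lemma \ref{lem:cancel} does not refer to the model.

In Proposition \ref{prop:coarsen} there are no loops, so there are no pieces of the second type. For a piece of the third type, $N(u)$ and $N(v)$ lie on opposite sides. The new edges are therefore row--column pairs, and $H'$ is again a rectangular pattern. The estimates, the extension of flexes, and the count are unchanged.

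Finally, the profile is taken over row--column pairs. The last paragraph of the proof is applied once to the rows and once to the columns, and the total failure probability is still at most $1/M$.
\end{proof}

\section{Combinatorial constructions of ill-conditioned patterns}
\label{sec:comb}

We now show that the extra rank cannot be omitted and that the bound cannot be improved. In this section the $p_i\in\R^d$ are independent standard Gaussian vectors. By (\ref{eq:equiv}), our lower bounds for $\kappa_G$ give upper bounds of the corresponding order for $\sigma_G$.

Both constructions are rectangular. Each contains a complete bipartite subgraph, the {\em ground}, on which our test motion vanishes. Adding the edges of the reduction in Section \ref{sec:rect} among ground rows creates no strain, so both results also hold in the Gram model. Further ground rows can be added to reach any sufficiently large $n$.

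\subsection{Chains and exponential loss}

The first example transmits a motion along a chain. The mechanism is the growth of random matrix products \cite{Furstenberg}. It resembles the exponentially localized modes of isostatic lattices \cite{KL}.

\begin{theorem}\label{th:chain}
In either model, every $d$-completable pattern satisfies $\E\log(1+\kappa_G(p))\leq Cn$. For $d\geq2$ and all large $n$, there is a $d$-completable pattern with $n$ vertices whose completion is almost surely unique, and for which $\kappa_G(p)\geq e^{cn}$ with probability tending to one.
\end{theorem}

\begin{proof}
For the upper bound we use (\ref{eq:cramer}). By Hadamard's inequality, $|f|$ and all the $|f'|$ are at most $(1+2\|p\|)\prod(1+\|p_i\|+\|p_j\|)$, where the product runs over the rows $ij$ of $f$. The expected logarithm of this quantity is at most $Cn$. Also, $\E\log|x-\zeta|\geq-C$ for a standard Gaussian $x$ and every complex $\zeta$. Factoring one variable at a time, as in Lemma \ref{lem:small}, gives $\E\log|f|\geq-Cn$. This proves the first assertion.

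For the example, take a ground with $d$ columns and at least $d+kd(d-1)$ rows. Add rows $x_0,\ldots,x_k$, and columns $y_{ij}$ for $1\leq i\leq k$ and $1\leq j\leq d$. Join $x_0$ to the ground columns. Join $y_{ij}$ to $x_{i-1}$, to $x_i$, and to $d-1$ ground rows reserved for it. We can take $k\geq cn$. Starting from a $d\times d$ block, the vertices can be ordered so that each has exactly $d$ earlier neighbors. So the pattern is $d$-completable by Lemma \ref{lem:degree}. The completion is almost surely unique, since each successive vector solves a non-singular linear system.

Let $q$ vanish on the ground, and let $q_{x_0}=e_1$. Determine the other velocities so that only the $d$ edges from $x_0$ to the ground are strained. For $y=y_{ij}$, the velocity $q_y$ is then a multiple of a unit normal $\alpha_{ij}$ to its $d-1$ ground neighbors. Its two remaining edges give
\[
p_y\cdot q_{x_i}=c_{ij}\;p_y\cdot q_{x_{i-1}},\qquad c_{ij}=\frac{\alpha_{ij}\cdot p_{x_i}}{\alpha_{ij}\cdot p_{x_{i-1}}}.
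\]
Thus $q_{x_i}=A_iq_{x_{i-1}}$, where $A_i=Y_i^{-1}\operatorname{diag}(c_{i1},\ldots,c_{id})\,Y_i$ and $Y_i$ has rows $p_{y_{ij}}$.

Conditionally on the vectors of all row vertices, the $A_i$ are independent and their laws are invariant under orthogonal conjugation. Hence the increments of $\log\|q_{x_i}\|$ have the same joint law as the variables $\log\|A_ie_1\|$. Unconditionally, these variables are identically distributed, and those with indices of the same parity are independent. They are integrable, because $\log|c_{ij}|$ and the logarithm of the condition number of $Y_i$ are.

Their mean is $\gamma=\E\int\log\|A_1u\|\,du$, where $du$ is the uniform probability measure on the unit sphere. For an invertible $A$, computing the volume of $\{x:\|Ax\|\leq1\}$ gives $\int\|Au\|^{-d}du=1/|\det A|$. By Jensen's inequality,
\[
\int\log\|Au\|\,du\geq\frac1d\log|\det A|,
\]
with equality only if $\|Au\|$ is constant. For $A_1$ the inequality is almost surely strict, since the eigenvalues $c_{11}$ and $c_{12}$ have different absolute values. By symmetry $\E\log|c_{1j}|=0$, and therefore $\gamma>0$. The law of large numbers gives $\|q_{x_k}\|\geq e^{\gamma k/2}$ with probability tending to one.

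Let $\Gamma$ be the matrix whose rows are the vectors of the ground columns. Then $\|C_Gq\|=\|\Gamma e_1\|$, while the entries between $x_k$ and the ground columns have strains $\Gamma q_{x_k}$. The matrix $\Gamma$ is almost surely invertible and its law does not depend on $k$, so the result follows.
\end{proof}

\subsection{Trees and quasi-polynomial loss}

One might expect the $\log n$ in the exponent of Theorem \ref{th:main} to be an artifact of the proof. It is not, because one accident of polynomially small probability can be reused at every level of a tree.

\begin{theorem}\label{th:tree}
Let $s\geq1$ be an integer with $(s+1)(d+s)\leq d(d-1)$. In particular, $s=1$ is allowed for all $d\geq4$. In either model and for all large $n$, there is a $(d+s)$-completable pattern with $n$ vertices such that, in rank $d$,
\[
\kappa_G(p)\geq\exp(c\log^2n)
\]
with probability at least $1-\exp(-n^c)$.
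\end{theorem}

\begin{proof}
{\em The pattern.} Put $r=d+s$. A {\em cell} is a complete bipartite graph with $r$ columns and $d-1+(s+1)r$ rows. One column is its {\em handle}, $d-1$ rows are its {\em pins}, and the other rows are its {\em feet}.

A {\em tree} consists of cells arranged in a rooted tree with $k$ levels. A cell that is not a leaf has $r$ children for each of its pins, and each pin is joined to the handles of its $r$ children. Every tree has its own $r$ ground columns, called {\em hubs}, and its own ground row $g$. In each cell the feet are divided into $r$ groups of $s+1$, and the $j$-th group is joined to the $j$-th hub. We write $h(f)$ for the hub of a foot $f$. The pins of the leaves are joined to all $r$ hubs.

The pattern consists of at least $r$ such trees on a common ground. Let $m$ be the number of vertices of one tree, including its hubs and $g$, so that $ck\leq\log m\leq Ck$.

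\smallskip\noindent{\em Completability in rank $r$.}
Consider a flex at a generic realization $P$ in $\R^r$. By Lemma \ref{lem:biclique}, we may subtract a trivial motion so that it vanishes on the ground. We show that it vanishes on each cell, working up from the leaves. Every pin $x$ has $r$ neighbors at rest, so $q_x=0$. By Lemma \ref{lem:biclique}, the flex on the cell is given by a matrix $S$, and $SP_x=0$ for the pins. The edges from the feet to the hubs give $P_{h(f)}^TSP_f=0$. For each hub $h$, the vector $S^TP_h$ is thus orthogonal to $d-1$ pins and $s+1$ feet, which form a basis of $\R^r$. The hubs also form a basis, so $S=0$.

\smallskip\noindent{\em An exceptional tree.}
Return to rank $d$, and write $p_v=(\bar p_v,z_v)\in\R^{d-1}\times\R$. For a cell $\beta$, let $y_\beta$ be its handle and $x_\beta$ the pin of its parent that is joined to $y_\beta$. For the root, put $x_\beta=g$. Let $\varphi_\beta$ be the vector for which $\varphi_\beta\cdot w$ is the determinant of the $d-1$ pin vectors of $\beta$ and $w$. Consider the linear map
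\begin{equation}\label{eq:feet}
\R^{(d-1)\times d}\to\R^{(s+1)r},\qquad X\mapsto\big(\bar p_{h(f)}^{\,T}Xp_f\big)_{f\ \mathrm{a\ foot\ of}\ \beta}.
\end{equation}
It is generically onto. To check this, number the feet consecutively, group after group, and assign them the standard basis vectors of $\R^d$ in cyclic order. The equations then separate according to the columns of $X$. Each column occurs in at most $d-1$ equations, since $(s+1)r\leq d(d-1)$. These equations involve distinct hubs, since $s+1\leq d$, so they are independent for generic hubs. Hence (\ref{eq:feet}) has a maximal minor $\mu_\beta$ that is a non-zero polynomial with integer coefficients.

Call a tree {\em typical} if the following two conditions hold.
\begin{itemize}
\item All coordinates of its $m$ vectors, other than the last coordinates of the hubs, have absolute value at most $m$.
\item For every cell $\beta$, the numbers $\mu_\beta$ and $z_{y_\beta}\,(\varphi_\beta\cdot p_{x_\beta})$ have absolute value at least $m^{-C_2}$.
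\end{itemize}
By Lemma \ref{lem:small}(a), a tree is typical with probability at least $1/2$, for a suitable $C_2$ and large $m$.

Call a tree {\em flat} if $|z_h|\leq\delta$ for all its hubs, where $\delta=m^{-C_3}$ is chosen below. This has probability at least $(\delta/4)^r$ and is independent of being typical. Different trees are independent. So among $\lceil2m(4/\delta)^r\rceil$ trees, one is both typical and flat, except with probability $e^{-m}$. Fix such a tree.

\smallskip\noindent{\em The motion.}
Let $S_\beta$ be the matrix whose last row is $\varphi_\beta^T$ and whose other rows form a matrix $X_\beta$ satisfying
\[
p_{h(f)}^TS_\beta p_f=\bar p_{h(f)}^{\,T}X_\beta p_f+z_{h(f)}\,(\varphi_\beta\cdot p_f)=0\qquad\mbox{for all feet }f\mbox{ of }\beta.
\]
By Cramer's rule we can take $\|X_\beta\|\leq m^C\delta$, with $C$ independent of $C_3$. Since $\varphi_\beta$ is orthogonal to the pins, a sufficiently large $C_3$ gives
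\begin{equation}\label{eq:lever}
\|S_\beta p_x\|\leq m^C\delta\quad\mbox{for each pin }x\mbox{ of }\beta,\qquad |p_{y_\beta}^TS_\beta p_{x_\beta}|\geq\tfrac12m^{-C_2}.
\end{equation}

Give the root the amplitude $1$, and give a child $\beta'$ of $\beta$ the amplitude
\[
a_{\beta'}=a_\beta\,\frac{p_y^TS_\beta p_x}{p_y^TS_{\beta'}p_x},\qquad\mbox{where }x=x_{\beta'},\ y=y_{\beta'}.
\]
By (\ref{eq:lever}), we can fix $C_3$ so large that $|a_{\beta'}|\leq|a_\beta|/m$. Put $q_v=a_\beta S_\beta p_v$ on the rows of $\beta$ and $q_v=-a_\beta S_\beta^Tp_v$ on its columns. Let $q$ vanish outside the cells of this tree.

The edges inside a cell are not strained. The edges from feet to hubs are not strained, by the choice of $X_\beta$. The edges from pins to the handles of their children are not strained, by the choice of the amplitudes. Only the edges from the pins of the leaves to the hubs remain, so $\|C_Gq\|\leq m^{C-k}$. On the other hand, by (\ref{eq:lever}), the entry between $g$ and the handle of the root has strain at least $m^{-C_2}/2$ in absolute value. Hence $\kappa_G(p)\geq m^{k-C}$.

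The pattern has at most $m^C$ vertices. Taking the largest $k$ for which it fits in $n$ vertices gives $k\geq c\log n$ and $m\geq n^c$, which proves the theorem.
\end{proof}

\section{Numerical consequences}
\label{sec:numerical}

The theorems determine the tolerance that a floating point version of the local test of \cite{SC} needs in the worst case. Consider the test that draws a Gaussian realization in $\R^d$, computes $\sigma_G(p)$ with error less than a tolerance $\eta$, and accepts if the computed value is at least $\eta$. It never accepts a pattern that is not $d$-completable, because then $\sigma_G(p)=0$.

With $\eta=\exp(-C\log^2n)$, Theorems \ref{th:main} and \ref{th:rect} show that it accepts each $(d+1)$-completable pattern with probability at least $1-C/n$. A singular value moves by no more than the norm of a perturbation, so a backward stable computation with $O(\log^2n)$ digits suffices. Apart from this small probability, the test can be wrong only when $d$ is exactly the largest rank in which the pattern is completable.

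Neither feature can be improved. By Theorem \ref{th:chain}, for $d\geq2$ the borderline case requires an exponentially small tolerance. By Theorem \ref{th:tree}, for $d\geq4$ every inverse polynomial tolerance misclassifies some $(d+1)$-completable patterns, even if $\sigma_G(p)$ is computed exactly.

The least squares implementation in \cite{SC} tries to solve $C_G^Tx=b$ for a random unit vector $b$ orthogonal to the trivial motions, and it is governed by the same quantity. For a $d$-completable pattern there is almost surely a solution of norm at most $1/\sigma_G$. Conversely, let $q$ be a unit right singular vector for $\sigma_G$. Then every $x$ has residual at least $|b\cdot q|-\sigma_G\|x\|$, and $|b\cdot q|$ is typically of order $n^{-1/2}$.

The test alone can avoid rounding by working modulo a large prime, as is done for rigidity in \cite{GHT}. The completion problem cannot, since $\kappa_G$ measures its sensitivity to the data. An exact test in rank $d+1$ therefore serves as a certificate of stability for random matrices of rank $d$.

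\section{Summary and Discussion}
\label{sec:summary}

Local completion in rank $d$, even together with uniqueness, allows a linear number of digits to be lost at a random matrix. Local completion in rank $d+1$ limits the loss to $O(\log^2n)$ digits, and this order is attained for $d\geq4$. So two properties that are hard to tell apart in the experiments of \cite{SC}, global completion in rank $d$ and local completion in rank $d+1$, behave very differently in the worst case.

Several questions remain. We do not know whether the bound can be made polynomial for $d=2$ and $d=3$, or for patterns that are completable in a much higher rank such as $2d$. The constant in Theorem \ref{th:main} is very large, because Proposition \ref{prop:classes} uses up to $d^{O(d)}$ classes, so the theorem describes growth in $n$ and does not supply a practical tolerance. Finally, our bounds are of first order. It would be interesting to know whether one extra rank also prevents a distant matrix of rank $d$ from nearly matching the observed entries.

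\end{document}
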